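\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}

\title{\Large\bf Asymptotically optimal moment inequalities\\ for trimmed means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For independent random variables with a common mean, we bound the $\alpha$-th
moment of the error of the $k$-trimmed mean in terms of the $p$-th absolute
central moment alone, $1<p\leq 2$. The result covers all $n\geq2$, all $k<n/2$,
and the whole range $0<\alpha\leq p(k+1)$ in which a bound exists. For fixed $p$,
two-point populations attain it up to a factor of order $(1+\alpha)^{3/2}$.
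Thus the best constant for the $L^\alpha$ norm is determined up to a factor
$1+O(\log\alpha/\alpha)$, uniformly in $n$ and $k$. With the least admissible
trimming, no other statistic has a better constant, apart from the same factor.
This gives the minimax $L^\alpha$ risk for a mean with unknown scale,
asymptotically as $\alpha\to\infty$, including the cases of infinite variance
and of $\alpha$ proportional to the sample size.
\end{abstract}

\section{Introduction}

Distribution-free bounds for expected order statistics go back to Moriguti
(1953), Gumbel (1954) and Hartley and David (1954). For expectations, the theory
now covers general linear combinations; see Rychlik (2001) and, for trimmed
means, Danielak and Rychlik (2003). Far less is known about other moments. Sen
(1959) showed that central order statistics have more finite moments than their
population. Papadatos (2021), whose paper is our starting point, made this gain
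quantitative. For nonnegative iid (independent identically distributed) random
variables (rv's) with mean $\mu$, he found the best constant in
$\E X_{i:n}^\alpha\leq C\mu^\alpha$, $0<\alpha\leq n+1-i$.

The same gain is the reason for estimating $\mu$ by a trimmed mean,
\[
T_{k,n}=\frac{1}{n-2k}\sum_{i=k+1}^{n-k}X_{i:n},\qquad 0\leq k<n/2 .
\]
Here one wants to bound the moments of the error $T_{k,n}-\mu$. Such a bound must
account for cancellation among the terms, which inequalities for a single order
statistic do not capture. Fix $p\in(1,2]$, put $\sigma_p^p=\E|X_1-\mu|^p$, and
for a statistic $S=S(X_1,\ldots,X_n)$ define
\[
C_\alpha(S)=\sup\frac{\E|S-\mu|^\alpha}{\sigma_p^\alpha},
\]
the supremum being over all real iid samples with $0<\sigma_p<\infty$. We ask how
large $C_\alpha(T_{k,n})$ is, and whether another statistic does better.

With the convention $0^0=1$, let
\[
B_n(r)=\frac{n^n}{r^r(n-r)^{n-r}},\qquad
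z(u)=\frac{u}{\{u(1-u)^p+(1-u)u^p\}^{1/p}},
\]
\begin{equation}\label{A}
A_{k,n}(\alpha)=B_n(k)\sup_{0<u<1}z(u)^\alpha u^k(1-u)^{n-k}.
\end{equation}
We prove that, for $n\geq2$ and $0<\alpha\leq p(k+1)$,
\[
\frac{A_{k,n}(\alpha)}{11\sqrt{1+\alpha}}\leq C_\alpha(T_{k,n})
\leq 25K(1+\alpha)A_{k,n}(\alpha),
\]
where $K=1$ if $\alpha\leq pk$, and $K$ depends only on $p$ otherwise. For
$k=\lceil\alpha/p\rceil-1$ the lower bound holds for \emph{every} statistic.
After taking $\alpha$-th roots, the ratio of the two sides tends to one as
$\alpha\to\infty$, uniformly in $n$ and $k$. We do not determine the exact
constant for fixed $\alpha$, except in the boundary case of Remark \ref{median}.

The closest work on estimation concerns deviation probabilities. For $p=2$, the
optimal constant was obtained by Catoni (2012) for known variance and by Lee and
Valiant (2022) for unknown variance. For $p<2$, the optimal order is due to Bubeck
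{\it et al} (2013) and Devroye {\it et al} (2016). Van Parys and Zwart (2026)
study optimal estimators for classes with a prescribed moment bound. Oliveira
{\it et al} (2025) showed that the trimmed mean has deviations of the optimal
order, and obtained optimal constants under further assumptions on the
population. For expected loss, Aden-Ali {\it et al} (2026) found the order of the
minimax $\ell_q$ error for random vectors with identity covariance.

Section 2 bounds the expectation of a maximum of products of independent factors.
In Section 3 we show that this maximum dominates the powers of the trimmed mean,
and we deduce the main theorem and a tail inequality. Section 4 treats arbitrary
statistics.

\section{A maximal inequality in the independent case}

Throughout, $1<p\leq2$ and $\ep=p-1$. For $a\in\R$ set
\[
g_a(x)=1+ax+|x|^p,\qquad m_a=\min_x g_a(x).
\]
If $a=pb^\ep$ with $b\geq0$, the minimum is attained at $x=-b$ and
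$m_a=1-\ep b^p$. The set $I=\{a:m_a\geq0\}$ is a closed symmetric interval, and
$I\subseteq[-2,2]$ because $g_a(\pm1)=2\pm a$. Define
\[
G(x_1,\ldots,x_n)=\max_{a\in I}\prod_{i=1}^n g_a(x_i).
\]

Papadatos (2021, Theorem 1) dominates a power of an order statistic by an
elementary symmetric function, whose expectation is known by independence. The
function $G$ will play that role here. Products of this type were used by Catoni
(2012) and, for $p<2$, by Chen {\it et al} (2021). Their maxima are dual forms of
empirical likelihood (Owen 1988; Agrawal {\it et al} 2020), a fact used in Lemma
\ref{pointwise}. The idea of bounding such a maximum by an average appears in
Agrawal {\it et al} (2021). We need a version whose cost does not depend on $n$.

\begin{lem}\label{maximal}
Let $0<j<n$. If $Y_1,\ldots,Y_n$ are independent rv's with mean zero and
$n^{-1}\sum_i\E|Y_i|^p=j/(n-j)$, then
\[
\E\, G(Y_1,\ldots,Y_n)\leq e(8j+9)\Big(\frac{n}{n-j}\Big)^n .
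\]
\end{lem}

\begin{proof}
Put $\eta=1/(1+j)$ and $\tilde g_a(x)=g_a(x)+\eta|x|^p$. For $a\in I$ and
$|\tau|\leq\eta/4$,
\[
\tau^2x^2\leq 2\eta g_a(x)|x|^p+\eta^2|x|^{2p}.
\]
Indeed, if $|x|\leq1/4$, then $g_a(x)\geq1/2$ and the first term suffices. If
$|x|\geq1/4$, then $|x|^p\geq|x|/4$ and the second term suffices. Hence
$\tilde g_{a+\tau}\tilde g_{a-\tau}\geq g_a^2$. Both factors are nonnegative,
since their sum is. With $F(a)=\prod_i\tilde g_a(Y_i)$ we obtain
\[
\prod_i g_a(Y_i)\leq\tfrac12\{F(a+\tau)+F(a-\tau)\}.
\]
Averaging over $\tau$ gives $G\leq(2/\eta)\int_{I'}F(a)\,da$, where
$I'=I+[-\eta/4,\eta/4]$ has length at most $4+\eta/2$. Finally, independence and
the arithmetic-geometric mean inequality yield
\[
\E F(a)\leq\Big(1+\frac{(1+\eta)j}{n-j}\Big)^n
=\Big(\frac n{n-j}\Big)^n\Big(1+\frac{\eta j}{n}\Big)^n
\leq e\Big(\frac n{n-j}\Big)^n. \qedhere
\]
\end{proof}

\section{Moment bounds for trimmed means}

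In this section $n\geq2$, $0\leq k<n/2$ and $N=n-k$. We begin with some
deterministic lemmas. The variables $u\in(0,1)$ and $w>0$ are always related by
$u=1-e^{-w}$, and we write
\[
\bar u=1-u,\qquad \ell=\frac{\bar u^\ep}{u^\ep+\bar u^\ep},\qquad
f(w)=\{u(1-\ell)\}^{1/p},\qquad f(0)=0.
\]
Then $z(u)^p=(1-\ell)/\bar u$, so $z$ increases from $0$ to $\infty$. Also,
\begin{equation}\label{fs}
f(w)^p=u\bar u\,z(u)^p=\frac{s^p}{(1+s)(1+s^\ep)},\qquad s=e^w-1 .
\end{equation}
For real $r\in(0,N]$ put
\[
\kappa_r=\sup_{w\geq0}f(w)^{pr}e^{-(N-r)w}
=\sup_{0<u<1}z(u)^{pr}u^r(1-u)^N .
\]

\begin{lem}\label{f}
{\rm(i)} The function $f$ increases from $0$ to $1$ and is strictly concave.

\noindent{\rm(ii)} We have $f'\leq f$ on $[\log2,\infty)$, and
$f'\geq(\ep/4)(1-f)$ on $(0,\infty)$.

\noindent{\rm(iii)} For $0<r<N$, the supremum $\kappa_r$ is attained at a unique
point $u=u_r$. This point increases continuously from $0$ to $1$ with $r$, and
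$Nu_r\leq3r$. Moreover, $\kappa_N=1$.
\end{lem}

\begin{proof}
Differentiation with respect to $w$ gives $\bar u'=-\bar u$ and
$\ell'=-\ep\ell(1-\ell)/u$. Therefore
\[
h:=\frac{pf'}{f}=\frac{\bar u+\ep\ell}{u},\qquad
-u^2h'=\bar u(1+\ep\ell)+\ep^2\ell(1-\ell).
\]
Since $p^2f''/f=h^2+ph'$, we find
\[
-\frac{p^2u^2f''}{f}=u\bar u+\ep\bar u(1-\ell)
+\ep^2\ell(1+\bar u-2\ell)+\ep^3\ell(1-\ell).
\]
This is positive because $\ell$ lies between $\bar u$ and $1/2$, and (i) follows.

The function $h$ decreases strictly from $\infty$ to $0$, and $h(\log2)=p$. This
gives the first part of (ii). For $w\leq\log2$ we have
$f'(w)\geq f'(\log2)=4^{-1/p}\geq1/4$. For $w\geq\log2$, the inequality
$p(1/f-1)\leq f^{-p}-1$ gives
\[
\frac{f'}{1-f}\geq\frac{h}{f^{-p}-1}
=(1-\ell)\frac{\bar u+\ep\ell}{\bar u+u\ell}\geq\frac\ep2 .
\]
Finally, $u_r$ is determined by $h=(N-r)/r$. From $h\leq p/u$ we get
$(N-r)u_r\leq pr$, and hence $Nu_r\leq3r$.
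\end{proof}

Let $a_0=p^{1/p}$. For $0\leq a\leq a_0$ we have $m_a\geq1/p$, and we put
$\psi_a=\log g_a$. To each $c>0$ we attach the numbers $t>0$, $b>0$ and
$a(c)\in(0,a_0)$ defined by
\begin{equation}\label{t}
c^p=\frac{t^p}{p+t^\ep},\qquad b=\frac ct,\qquad a(c)=pb^\ep .
\end{equation}
For $a=a(c)$, direct calculation gives
\begin{equation}\label{gc}
g_a(by)=1+\frac{py+|y|^p}{p+t^\ep},\qquad g_a(c)=1+t,\qquad
m_a=\frac{1+t^\ep}{p+t^\ep}.
\end{equation}
Together with (\ref{fs}), this shows that
\begin{equation}\label{tight}
c=\{m_ag_a(c)\}^{1/p}f(\psi_a(c))\qquad\text{for } a=a(c).
\end{equation}

\begin{lem}\label{lines}
Let $c>0$ and $0\leq a\leq a_0$.

\noindent{\rm(i)} We have $\psi_a(x)\geq ax$ for $x\leq0$, and
$\psi_a(x)\geq x\min\{a,\psi_a(c)/c\}$ for $0\leq x\leq c$.

\noindent{\rm(ii)} If $\psi_{a(c)}(c)<a(c)c$, then $t>7/3$ and $c^p>1.13$.
\end{lem}

\begin{proof}
(i) Integrating $1-e^{-y}\leq\min\{y,1\}\leq y^\ep$ gives
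$e^{-y}-1+y\leq y^p/p$ for $y\geq0$. The first claim follows on taking $y=a|x|$.
Next, let $\lambda=\min\{a,\psi_a(c)/c\}$. The function
\[
\frac{e^{\lambda x}-1-ax}{x^p}
=\frac{e^{\lambda x}-1-\lambda x}{x^p}-\frac{a-\lambda}{x^\ep}
\]
is nondecreasing for $x>0$ and is at most $1$ at $x=c$. This proves the second
claim.

(ii) By (\ref{gc}), the hypothesis reads
\begin{equation}\label{cross}
\frac{t^\ep}{p}<\frac{t}{\log(1+t)}-1 .
\end{equation}
Both sides increase with $t$, and the right side is at most $t/2$. For
$t\leq\sqrt e$, the left side decreases with $\ep\in(0,1]$, so it is at least
$t/2$. On $[\sqrt e,2]$, the left side is at least $\sqrt e/2>0.824$ and the right
side is less than $0.821$. For $t\geq2$, the left side is at least
$2^p/(2p)\geq(e\log2)/2>0.94$, while the right side is less than $0.939$ at
$t=7/3$. Thus (\ref{cross}) forces $t>7/3$. Consequently
$c^p=t/(1+pt^{-\ep})>(7/3)/(1+1/0.94)>1.13$.
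\end{proof}

Identity (\ref{tight}) corresponds to samples in which all the retained
observations are equal. The next lemma, which is the key step, extends it as an
inequality to retained observations with mean $x_0$ and maximum $c$.

\begin{lem}\label{key}
Let $0<x_0\leq c$. There exist $a\in[0,a_0]$ and a convex function
$\phi\leq\psi_a$ on $(-\infty,c]$, with $\phi(x_0)\geq0$, such that
$d=\{m_ag_a(c)\}^{1/p}$ satisfies
\[
c\leq d\qquad\text{and}\qquad x_0\leq d\,f(\phi(x_0)).
\]
\end{lem}

\begin{proof}
Let $t$ and $b$ correspond to $c$ as in (\ref{t}).

\medskip\noindent
{\it Case 1: $t^{1-\ep}(1+t^\ep)^2\leq\ep$.} Take $a=a(x_0)$. With
$b_0=p^{-1/p}$ we have $a\leq pb_0^\ep$ and $c\leq b_0t$. Hence, on $(0,c]$,
\[
\frac{(g_a')^2}{g_ag_a''}
\leq\frac{p^2b_0^{2\ep}(1+t^\ep)^2}{p\ep(b_0t)^{\ep-1}}
=\frac{t^{1-\ep}(1+t^\ep)^2}{\ep}\leq1 .
\]
So $\psi_a$ is convex on $[0,c]$. Let $\phi(x)=ax$ for $x\leq0$ and $\phi=\psi_a$
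on $[0,c]$. This is a convex minorant, by Lemma \ref{lines}(i) and
$\psi_a'(0)=a$. Applying (\ref{tight}) at $x_0$ and using $g_a(x_0)\leq g_a(c)$,
we get $x_0\leq df(\phi(x_0))$. Since $t<1$ in this case, $c^p<1/p\leq d^p$.

\medskip\noindent
{\it Case 2: $t^{1-\ep}(1+t^\ep)^2>\ep$ and $\psi_{a(c)}(c)\geq a(c)c$.} Take
$a=a(c)$, so that $c<d$ by (\ref{tight}). We claim that
\begin{equation}\label{claim}
f^{-1}(x/d)\leq\psi_a(x),\qquad 0<x\leq c .
\end{equation}
Given this, let $\phi(x)=ax$ for $x\leq0$ and $\phi(x)=\max\{ax,f^{-1}(x/d)\}$ on
$[0,c]$. By Lemmas \ref{f}(i) and \ref{lines}(i), $\phi$ has all the required
properties.

To prove (\ref{claim}), write $f^{-1}(x/d)=\log(1+s)$ with $0<s\leq t$, and put
\[
\rho_1=\frac{1+t}{1+s},\qquad \rho_2=\frac{1+t^\ep}{1+s^\ep}.
\]
By (\ref{fs}) and (\ref{gc}), $x=bs(\rho_1\rho_2)^{1/p}$, and (\ref{claim})
becomes
\[
p(\rho_1\rho_2)^{1/p}+s^\ep\rho_1\rho_2\geq p+t^\ep=\ep+\rho_2+s^\ep\rho_2 .
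\]
As $\rho_1\geq1$, it suffices to show $p(\rho_1\rho_2)^{1/p}\geq\ep+\rho_2$, that
is,
\begin{equation}\label{chi}
\log\rho_1\geq\chi(\log\rho_2),\qquad
\chi(\lambda)=p\log\frac{\ep+e^\lambda}{p}-\lambda .
\end{equation}
We have $\chi(0)=\chi'(0)=0$, and for $\lambda\geq0$ we have
$0\leq\chi'\leq1$ and $\chi''\leq\ep/p$. In particular,
$\chi(\lambda)\leq\ep\lambda^2/(2p)$.

Suppose first that $t\leq1$. Since
\[
\log\rho_1\geq\frac{t-s}{1+t},\qquad
(\log\rho_2)^2\leq\frac{(\rho_2-1)^2}{\rho_2}
\leq\frac{t^{2\ep}(1-s/t)}{1+t^\ep},
\]
inequality (\ref{chi}) follows from
\[
\ep(1+t)t^{2\ep}\leq2pt(1+t^\ep).
\]
If $t\geq\ep$, this holds because $\ep(1+t)\leq pt$. If $t<\ep$, then
$1+t\leq p$, and the assumption of Case 2 bounds the left side by
$pt^{1+\ep}(1+t^\ep)^2\leq2pt(1+t^\ep)$.

Now let $t>1$ and fix $s$. Inequality (\ref{chi}) holds when $t$ is replaced by
$\max\{s,1\}$: trivially if $s\geq1$, and by the preceding argument if $s<1$.
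Beyond that point,
\[
\frac{\partial}{\partial t}\{\log\rho_1-\chi(\log\rho_2)\}
\geq\frac1{1+t}-\frac{1}{t^{1-\ep}+t}\geq0 .
\]
This proves (\ref{claim}).

\medskip\noindent
{\it Case 3: $\psi_{a(c)}(c)<a(c)c$.} By Lemma \ref{lines}(ii), $t>7/3$. Put
\[
w_1=\log(1+t),\qquad
\delta=-\log m_{a(c)}=\log\Big(1+\frac{\ep}{1+t^\ep}\Big),\qquad
\theta=\frac{w_1+\delta}{c}.
\]
From $3\ep\leq1+2^\ep$ we get $\delta\leq\log(4/3)$, and thus $1-\delta>\log2$.

Suppose that $\theta x_0\geq1$. Take $a=a(c)$ and
$\phi(x)=\theta\max\{x,0\}-\delta$. For $x\leq0$ we have
$\phi(x)=\log m_a\leq\psi_a(x)$. On $[0,c]$, Lemma \ref{lines}(i) gives
$\phi(x)\leq w_1x/c\leq\psi_a(x)$. By (\ref{tight}), $c=df(w_1)<d$, so the concave
function $df(\theta x-\delta)-x$ vanishes at $x=c$. It is nonnegative at
$x=1/\theta$, because Lemma \ref{f} gives
\[
f(w_1)\leq f(1-\delta)+f'(1-\delta)(w_1+\delta-1)\leq\theta c\,f(1-\delta).
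\]
Hence it is nonnegative at $x_0\in[1/\theta,c]$, as required.

Suppose finally that $\theta x_0<1$. Let $v>0$ solve $e^v-1-v=c^p$, and take
$a=v/c$. Then $\psi_a(c)=v=ac$. The assumption of Case 3 says that
$e^{a(c)c}-1-a(c)c>c^p$, so $a<a(c)$. By Lemma \ref{lines}(i), $\phi(x)=ax$ is a
minorant of $\psi_a$ on $(-\infty,c]$. The function
$a'\mapsto\log\{m_{a'}g_{a'}(c)\}$ is concave and exceeds $\log c^p$ at $0$ and at
$a(c)$. Therefore $c<d$.

Moreover, $v\leq w_1\leq\theta c$, so $ax_0<1$ and $f(ax_0)\geq ax_0f(1)$. It
remains to check that $adf(1)\geq1$. We have
\begin{equation}\label{num}
\{adf(1)\}^p=\frac{v}{1-(1+v)e^{-v}}\cdot
\frac{(1-e^{-1})\,m_av^\ep}{1+(e-1)^{-\ep}} .
\end{equation}
The first factor is smallest at the positive root of $e^v=1+v+v^2$. This root
exceeds $7/4$, and the value there is $1+v+1/v>3.3$. For the second factor,
$c^p>1.13$ implies $v>6/5$. Hence
\[
\frac1{m_a}\leq\frac1{m_{a(c)}}\leq1+\frac\ep2,\qquad
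v^{-\ep}\leq1-\frac\ep6,\qquad
1+(e-1)^{-\ep}\leq2\Big(1-\frac\ep5\Big),
\]
the last two by convexity in $\ep$. Since
\[
\Big(1+\frac\ep2\Big)\Big(1-\frac\ep6\Big)\Big(1-\frac\ep5\Big)
\leq1+\frac2{15}\ep(1-\ep)\leq\frac{31}{30},
\]
the quantity (\ref{num}) is at least $3.3\times0.632\times30/62>1$.
\end{proof}

In the next two lemmas, $x_1\leq\cdots\leq x_n$ are real numbers and
$\bar x=(n-2k)^{-1}\sum_{i=k+1}^{n-k}x_i$.

\begin{lem}\label{product}
Let $\bar x>0$ and let $r$ be real. If $0<r\leq k$, there is an $a\in[0,a_0]$
such that
\[
\bar x^{pr}\leq\kappa_r\,m_a^r\prod_{i>k}g_a(x_i).
\]
If $k<r\leq k+1$, the same holds with the right side multiplied by $e^{4/\ep}$.
\end{lem}

\begin{proof}
Let $c=x_{n-k}\geq\bar x$. Since $g_a$ increases on $[0,\infty)$ for $a\geq0$, we
may assume that $x_{n-k}=\cdots=x_n=c$. If $r=N$, then $N=k+1$ and $\bar x=c$, and
we take $a=0$.

Let $r<N$. Give each of $x_{k+1},\ldots,x_n$ unit weight, and remove weight $r$
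from the point $c$. What remains has total weight $N-r$ and mean
\[
x_0=\frac{(n-2k)\bar x+(k-r)c}{N-r}\leq c .
\]
If $x_0>0$, take $a,\phi,d$ from Lemma \ref{key} and put $w=\phi(x_0)$. Jensen's
inequality gives
\begin{equation}\label{jensen}
m_a^r\prod_{i>k}g_a(x_i)\geq d^{pr}e^{(N-r)w},\qquad
x_0\leq df(w),\qquad c\leq d .
\end{equation}
If $x_0\leq0$, then (\ref{jensen}) holds with $a=w=0$ and $d^p=1+c^p$.

For $r\leq k$ we have $\bar x\leq x_0\leq df(w)$, and the result follows from the
definition of $\kappa_r$. For $r>k$, put $\lambda=(N-r)/(n-2k)\in(0,1)$ and
$w'=w+(4/\ep)\log(1/\lambda)$. By Lemma \ref{f}(ii),
\[
\bar x=(1-\lambda)c+\lambda x_0\leq d\{1-\lambda(1-f(w))\}\leq df(w').
\]
Since $(N-r)(w'-w)\leq(4/\ep)(r-k)\leq4/\ep$, the result follows again.
\end{proof}

From now on, $K=1$ if $\alpha\leq pk$, and $K=3e^{1+4/(p-1)}$ if
$pk<\alpha\leq p(k+1)$.

\begin{lem}\label{pointwise}
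If $0<\alpha\leq p(k+1)$ and $j=\alpha/p$, then
\[
B_n(j)\,|\bar x|^\alpha\leq K A_{k,n}(\alpha)\,G(x_1,\ldots,x_n).
\]
\end{lem}

\begin{proof}
By symmetry we may assume $\bar x>0$. Write $M=A_{k,n}(\alpha)/B_n(k)$ for the
supremum in (\ref{A}).

First let $k<j\leq k+1$. Since $\prod_{i\leq k}g_a(x_i)\geq m_a^k\geq m_a^j$,
Lemma \ref{product} gives $\bar x^\alpha\leq e^{4/\ep}\kappa_jG$. By Lemma
\ref{f}(iii), with $u_N=1$, we have
$\kappa_j\leq u_j^{j-k}M\leq(3j/N)^{j-k}M$. Also,
\[
\frac{B_n(j)}{B_n(k)}
=\Big(\frac kj\Big)^k\Big(\frac Nj\Big)^{j-k}\Big(\frac N{n-j}\Big)^{n-j}
\leq\Big(\frac{eN}{j}\Big)^{j-k}.
\]
Multiplying these bounds proves the assertion.

Now let $j\leq k$, and let $a\in I$ attain the maximum $G\geq1$. Place mass
$1/(ng_a(x_i))$ at $x_i$ for each $i$. If $a$ is interior to $I$, differentiation
in $a$ shows that this measure has first moment zero. If $a$ is the right
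endpoint, the first moment is nonnegative, and we make it zero by adding mass at
the negative root of $g_a$. The left endpoint is treated symmetrically. In every
case $g_a$ has integral $1$.

Normalize this measure to a probability $P$. Let $\pi_i$ be the resulting mass
attached to the index $i$, and let $s^p=\int|x|^p\,dP>0$. As
$\int g_a\,dP=1+s^p$, we have $n\pi_ig_a(x_i)=1+s^p$. Put
\[
q=1-\sum_{i>k}\pi_i\in(0,1),\qquad \Pi=\prod_{i>k}(N\pi_i).
\]
The arithmetic-geometric mean inequality gives $\Pi\leq(1-q)^N$ and
\[
G=\frac{(1+s^p)^n}{\prod_i(n\pi_i)}
\geq\frac{B_n(j)s^\alpha}{B_n(k)\,q^k\,\Pi}.
\]
Define $u$ by $z(u)=\bar x/s$. It suffices to prove that
\begin{equation}\label{dual}
z(u)^\alpha q^k\,\Pi\leq M .
\end{equation}
If $u\leq q$, the left side is at most $z(q)^\alpha q^k(1-q)^N\leq M$. So assume
$u>q$.

Let $0<r\leq k$, and choose $\rho>0$ with $(\rho s)^p=r/N$. Apply Lemma
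\ref{product} to the numbers $\rho x_i$, and call the resulting parameter $a'$.
Since $P$ has mean zero,
\[
qm_{a'}+\sum_{i>k}\pi_ig_{a'}(\rho x_i)\leq\int g_{a'}(\rho x)\,dP=1+\frac rN .
\]
The arithmetic-geometric mean inequality with weights $r,1,\ldots,1$ therefore
gives
\[
\Big(\frac{Nqm_{a'}}{r}\Big)^r\,\Pi\,\prod_{i>k}g_{a'}(\rho x_i)\leq1 .
\]
As $(\rho\bar x)^p=z(u)^p\,r/N$, Lemma \ref{product} yields
\begin{equation}\label{allr}
z(u)^{pr}q^r\,\Pi\leq\kappa_r,\qquad 0<r\leq k .
\end{equation}
If $u\leq u_k$, then $u=u_r$ for some $r\in(0,k]$, and (\ref{allr}) reads
$q^r\Pi\leq u^r(1-u)^N$. Multiplying by $q^{k-r}\leq u^{k-r}$ gives (\ref{dual}).
If $u>u_k$, we use (\ref{allr}) with $r=k$. Since $\alpha\leq pk$,
\[
z(u)^\alpha q^k\,\Pi\leq z(u_k)^{\alpha-pk}\kappa_k
=z(u_k)^\alpha u_k^k(1-u_k)^N\leq M. \qedhere
\]
\end{proof}

For the lower bounds, define
\[
L_{k,n}(\alpha)=\sup_{0<u<1}z(u)^\alpha\sum_{i=0}^k\binom ni u^i(1-u)^{n-i}.
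\]
We use the standard estimate (MacWilliams and Sloane 1977, Chapter 10, Lemma 7)
\begin{equation}\label{stirling}
\binom nk\geq B_n(k)\sqrt{\frac{n}{8k(n-k)}}\geq\frac{B_n(k)}{\sqrt{8k}},
\qquad 1\leq k<n .
\end{equation}

\begin{lem}\label{binomial}
For $0<\alpha\leq p(k+1)$, we have
$L_{k,n}(\alpha)\geq A_{k,n}(\alpha)/(11\sqrt{1+\alpha})$.
\end{lem}

\begin{proof}
For $k=0$ we have $L_{0,n}=A_{0,n}$. For $1\leq k\leq\alpha$, keep only the term
$i=k$ and use (\ref{stirling}).

Let $k>\alpha$, and put $J(w)=Nw-k\log(1-e^{-w})$. The supremum in (\ref{A}) is
attained at some $u=1-e^{-w}$, where
\[
J'(w)=N-\frac{k\bar u}{u}=\frac\alpha p\Big(1+\frac{\ep\ell}{u}\Big)
\in\Big(0,\frac\alpha u\Big].
\]
Thus $u>k/n$ and $J'(w)\leq\min\{N,2\alpha N/k\}\leq N\sqrt{2\alpha/k}$. On
$[w,\infty)$ we also have $J''\leq k\bar u/u^2\leq2N^2/k$. Consequently, on
$[w,w+\Delta]$ with $\Delta=N^{-1}\sqrt{k/(2+2\alpha)}$,
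\[
J\leq J(w)+\sqrt{\frac{\alpha}{1+\alpha}}+\frac1{2(1+\alpha)}\leq J(w)+1 .
\]
By the Beta integral for the binomial distribution function and
(\ref{stirling}),
\[
\sum_{i=0}^k\binom ni u^i(1-u)^{n-i}
=N\binom nk\int_w^\infty e^{-J(y)}\,dy
\geq\frac{B_n(k)\,u^k(1-u)^N}{4e\sqrt{1+\alpha}} .
\]
Since $4e<11$, the lemma follows.
\end{proof}

The main result is now a short consequence of these lemmas.

\begin{theo}\label{main}
Let $1<p\leq2$, $n\geq2$ and $0\leq k<n/2$. Let $X_1,\ldots,X_n$ be independent
rv's with common mean $\mu$ and
$\sigma_p^p=n^{-1}\sum_i\E|X_i-\mu|^p\in(0,\infty)$. Then, for
$0<\alpha\leq p(k+1)$,
\begin{equation}\label{upper}
\E|T_{k,n}-\mu|^\alpha\leq25K(1+\alpha)\,A_{k,n}(\alpha)\,\sigma_p^\alpha,
\end{equation}
where $K=1$ if $\alpha\leq pk$ and $K=3e^{1+4/(p-1)}$ otherwise. In the same
range, iid Bernoulli samples give
\begin{equation}\label{lower}
C_\alpha(T_{k,n})\geq L_{k,n}(\alpha)
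\geq\frac{A_{k,n}(\alpha)}{11\sqrt{1+\alpha}} .
\end{equation}
For $\alpha>p(k+1)$ we have $C_\alpha(T_{k,n})=\infty$.
\end{theo}

\begin{proof}
Let $j=\alpha/p$, so that $j\leq k+1<n$. By a change of location and scale,
assume $\mu=0$ and $\sigma_p^p=j/(n-j)$. Then
$(n/(n-j))^n=B_n(j)\sigma_p^\alpha$. Lemmas \ref{pointwise} and \ref{maximal}
give
\[
\E|T_{k,n}|^\alpha\leq Ke(8j+9)A_{k,n}(\alpha)\sigma_p^\alpha,
\]
which implies (\ref{upper}).

A Bernoulli population with success probability $u$ has $\mu/\sigma_p=z(u)$, and
$T_{k,n}=0$ when there are at most $k$ successes. This and Lemma \ref{binomial}
prove (\ref{lower}). For the same population, $\sigma_p^p\leq2u$, while
$T_{k,n}\geq1/n$ with probability at least $u^{k+1}$. Letting $u\to0$ proves the
last assertion.
\end{proof}

\begin{rem}
Since $X_{k+1:n}\leq T_{k,n}$, the bound (\ref{upper}) also holds for
$\E(X_{k+1:n}-\mu)_+^\alpha$. The lower bound (\ref{lower}) holds for this
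quantity too, as is seen by taking $\PP(X_i=0)=u=1-\PP(X_i=1)$. Thus, in the worst
case and up to the stated factors, the average of the retained observations
overshoots $\mu$ no more than the smallest of them does.
\end{rem}

\begin{rem}
The restriction $p\leq2$ is necessary. For fixed $k$, $\alpha$ and $p>2$, formula
(\ref{A}) gives $A_{k,n}(\alpha)^{1/\alpha}=O(n^{1/p-1})$. A symmetric Bernoulli
population has an error of the larger order $n^{-1/2}$.
\end{rem}

Theorem \ref{main} also gives a Chebyshev-type inequality with the best exponent
in a range of thresholds. Write
$D(\gamma\|u)=\gamma\log\frac\gamma u+(1-\gamma)\log\frac{1-\gamma}{1-u}$.

\begin{cor}\label{tail}
Under the assumptions of Theorem \ref{main}, let $k\geq1$ and $k/n<u\leq u_k$,
with $u_k$ as in Lemma \ref{f}. Then
\[
\PP\{|T_{k,n}-\mu|\geq z(u)\sigma_p\}\leq25(1+pk)\,e^{-nD(k/n\|u)} .
\]
For iid Bernoulli rv's with mean $u$, this probability is at least
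$e^{-nD(k/n\|u)}/\sqrt{8k}$.
\end{cor}

\begin{proof}
For $0\leq\alpha\leq pk$, the logarithm of the function maximized in (\ref{A}) is
\[
\alpha\log f(w)+(k-\alpha/p)\log(1-e^{-w})-(N-\alpha/p)w,
\]
which is concave in $w$. At the given point, its derivative is negative for
$\alpha=0$ and nonnegative for $\alpha=pk$. It therefore vanishes for some
$\alpha\in(0,pk]$, and then $A_{k,n}(\alpha)=z(u)^\alpha e^{-nD(k/n\|u)}$. Now
apply Markov's inequality and (\ref{upper}). For the lower bound, consider the
event of exactly $k$ successes and use (\ref{stirling}).
\end{proof}

\begin{exam}
For $p=2$ we have $z(u)^2=u/(1-u)$, $u_k=2k/n$ and
\[
A_{k,n}(\alpha)=\frac{B_n(k)}{B_n(k+\alpha/2)},\qquad 0<\alpha\leq2k+2 .
\]
Let $k\geq1$. From $(e(n-r)/r)^r\leq B_n(r)\leq(en/r)^r$ and Markov's inequality
with $\alpha=2k$, we obtain
\[
\PP\Big\{|T_{k,n}-\mu|\geq\frac{2\sigma_2\sqrt{k/n}}{1-2k/n}\Big\}
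\leq25(2k+1)e^{-k}.
\]
For iid samples with finite variance, Theorem 1.1.1 of Oliveira {\it et al}
(2025) gives the probability $4e^{-k}$, with leading coefficient $8+4\sqrt2$ in
place of $2$.
\end{exam}

\section{Moment bounds for arbitrary statistics}

By Theorem \ref{main}, the least trimming that allows a bound on the $\alpha$-th
moment is $k=\lceil\alpha/p\rceil-1$. With this choice, the lower bound
(\ref{lower}) applies to every statistic. Two-point populations with a rare atom
are a familiar source of lower bounds; see Devroye {\it et al} (2016).

\begin{theo}\label{minimax}
Let $1<p\leq2$, $n\geq2$, $\alpha>0$ and $k=\lceil\alpha/p\rceil-1$. Let
$S:\R^n\to\R$ be any Borel function. If $n\leq2k$, then $C_\alpha(S)=\infty$. If
$n>2k$, then $C_\alpha(S)\geq L_{k,n}(\alpha)$, and consequently
\[
C_\alpha(T_{k,n})\leq275K(1+\alpha)^{3/2}\,C_\alpha(S),\qquad
K=3e^{1+4/(p-1)} .
\]
\end{theo}

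\begin{proof}
Suppose that $C_\alpha(S)<\infty$. Let $x\in\{0,1\}^n$ contain $i\leq k$ ones, so
that $i<\alpha/p$. The Bernoulli population with mean $u$ gives
\[
|S(x)-u|^\alpha u^i(1-u)^{n-i}\leq C_\alpha(S)(2u)^{\alpha/p}.
\]
Dividing by $u^i$ and letting $u\to0$, we find $S(x)=0$. In the same way,
$S(x)=1$ whenever $x$ contains at most $k$ zeros. If $n\leq2k$, some $x$ satisfies
both conditions, which is a contradiction. If $n>2k$, the error of $S$ is $u$ on
every Bernoulli sample with at most $k$ successes. Hence
$C_\alpha(S)\geq L_{k,n}(\alpha)$, and Theorem \ref{main} completes the proof.
\end{proof}

Let $R_n(\alpha)=\inf_SC_\alpha(S)^{1/\alpha}$ be the minimax $L^\alpha$ risk, in
units of the unknown $\sigma_p$.

\begin{cor}\label{limits}
Fix $p\in(1,2]$ and put $k=\lceil\alpha/p\rceil-1$. As $\alpha\to\infty$,
uniformly in $n>2k$, both $R_n(\alpha)$ and $C_\alpha(T_{k,n})^{1/\alpha}$ equal
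\[
\{1+O(\log\alpha/\alpha)\}\,A_{k,n}(\alpha)^{1/\alpha}.
\]
In particular:

\noindent{\rm(i)} if $\alpha/n\to p\gamma$ with $0<\gamma<1/2$, then
\[
R_n(\alpha)\to\max_{0<u<1}\ z(u)\,e^{-D(\gamma\|u)/(p\gamma)};
\]
{\rm(ii)} if $\alpha/n\to0$, then
\[
R_n(\alpha)\sim p^{1/p}\Big(\frac{\alpha}{en}\Big)^{1-1/p}.
\]
\end{cor}

\begin{proof}
The first assertion follows from Theorems \ref{main} and \ref{minimax}. With
$j=\alpha/p\sim k$,
\[
A_{k,n}(\alpha)=\sup_{0<u<1}B_n(k)(1-\ell)^ju^k(1-u)^{N-j}.
\]
In case (i), the ratios $j/n$, $k/n$ and $(N-j)/n$ have positive limits. The
$n$-th root of the maximized expression therefore converges uniformly in $u$,
which gives the stated limit.

In case (ii), put $u=\lambda k/n$. Since $1-\ell\leq u^\ep$ and
$B_n(k)\leq(en/k)^k$, the expression is at most
\[
(k/n)^{\ep j}\,\lambda^{\ep j+k}\exp\{k-\lambda k(N-j)/n\}.
\]
Maximizing over $\lambda>0$ gives
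$A_{k,n}(\alpha)^{1/\alpha}\leq(1+o(1))\,p\,(k/(en))^{\ep/p}$. Substituting
$u=pk/n$ in (\ref{A}) gives the matching lower bound. Since $k\sim\alpha/p$, (ii)
follows.
\end{proof}

\begin{rem}
For $p=2$, the limit in (i) is
\[
2\sqrt\gamma\,
\Big\{\frac{(1-2\gamma)^{1-2\gamma}}{(1-\gamma)^{1-\gamma}}\Big\}^{1/(2\gamma)},
\]
and the value in (ii) is asymptotically $\sqrt2$ times the $L^\alpha$ error of the
mean of a standard normal sample. In general, $R_n(\alpha)$ is finite exactly when
$\alpha\leq p\lceil n/2\rceil$. For $p=2$, the threshold $2\lceil n/2\rceil$ also
occurs in Aden-Ali {\it et al} (2026, Theorem 3.1).
\end{rem}

\begin{rem}\label{median}
At the boundary $n=2k+1$, $\alpha=p(k+1)$, the constant is known exactly. Put
$Y_i=|X_i-\mu|^p$, so that $|X_{k+1:n}-\mu|^p\leq Y_{k+1:n}$. Corollary 1 of
Papadatos (2021) states that $\E Y_{k+1:n}^{k+1}\leq\binom nk(\E Y_1)^{k+1}$ for
nonnegative iid rv's with $n=2k+1$. On the other hand, letting $u\to1$ gives
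$L_{k,n}(\alpha)\geq\binom nk$. By Theorem \ref{minimax},
\[
\inf_SC_\alpha(S)=C_\alpha(X_{k+1:n})=\binom nk .
\]
Thus his binomial constant is optimal among all statistics in this case, and the
sample median is exactly minimax.
\end{rem}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Aden-Ali, I., Cherapanamjeri, Y., H{\o}gsgaard, M.M., Larsen, K.G. and
Zhivotovskiy, N. (2026). Phase transitions in heavy-tailed mean estimation under
$\ell_p$ norms. arXiv:2611.20176.
\item Agrawal, S., Juneja, S. and Glynn, P. (2020). Optimal $\delta$-correct
best-arm selection for heavy-tailed distributions. {\it Proc. Mach. Learn. Res.}
{\bf 117}.
\item Agrawal, S., Juneja, S. and Koolen, W.M. (2021). Regret minimization in
heavy-tailed bandits. {\it Proc. Mach. Learn. Res.} {\bf 134}.
\item Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail.
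{\it IEEE Trans. Inform. Theory} {\bf 59}, 7711--7717.
\item Catoni, O. (2012). Challenging the empirical mean and empirical variance: a
deviation study. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 48},
1148--1185.
\item Chen, P., Jin, X., Li, X. and Xu, L. (2021). A generalized Catoni's
M-estimator under finite $\alpha$-th moment assumption with $\alpha\in(1,2)$.
{\it Electron. J. Statist.} {\bf 15}, 5523--5544.
\item Danielak, K. and Rychlik, T. (2003). Exact bounds for the bias of trimmed
means. {\it Aust. N. Z. J. Stat.} {\bf 45}, 83--96.
\item Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.I. (2016). Sub-Gaussian
mean estimators. {\it Ann. Statist.} {\bf 44}, 2695--2725.
\item Gumbel, E.J. (1954). The maxima of the mean largest value and of the range.
{\it Ann. Math. Statist.} {\bf 25}, 76--84.
\item Hartley, H.O. and David, H.A. (1954). Universal bounds for mean range and
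extreme observation. {\it Ann. Math. Statist.} {\bf 25}, 85--99.
\item Lee, J.C.H. and Valiant, P. (2022). Optimal sub-Gaussian mean estimation in
$\R$. {\it Proc. 62nd IEEE FOCS}. arXiv:2011.08384.
\item MacWilliams, F.J. and Sloane, N.J.A. (1977). {\it The Theory of
Error-Correcting Codes}. North-Holland.
\item Moriguti, S. (1953). A modification of Schwarz's inequality with
applications to distributions. {\it Ann. Math. Statist.} {\bf 24}, 107--113.
\item Oliveira, R.I., Orenstein, P. and Rico, Z.F. (2025). Finite-sample
properties of the trimmed mean. arXiv:2501.03694.
\item Owen, A.B. (1988). Empirical likelihood ratio confidence intervals for a
single functional. {\it Biometrika} {\bf 75}, 237--249.
\item Papadatos, N. (2021). Optimal moment inequalities for order statistics from
nonnegative random variables. {\it Probab. Engrg. Inform. Sci.} {\bf 35}(2).
arXiv:1806.05095.
\item Rychlik, T. (2001). {\it Projecting Statistical Functionals}. Springer.
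\item Sen, P.K. (1959). On the moments of the sample quantiles. {\it Calcutta
Statist. Assoc. Bull.} {\bf 9}, 1--19.
\item van Parys, B.P.G. and Zwart, B. (2026). Optimal estimators for heavy-tailed
mean estimation via convex analysis. arXiv:2606.27899.
\end{list}

\end{document}
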